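# On Nearly Compatible Winsorized Poisson Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Winsorizing the Poisson distribution at a level $R$ was proposed as a way to obtain graphical models for counts with positive dependencies. Yang, Ravikumar, Allen and Liu showed that for $R>3$ no dependent joint distribution has such node-conditionals. Their theorem concerns exact compatibility, and does not say whether the failure is large or negligible. In this paper we determine its size. We first show that, when the probability of Winsorization is bounded away from zero and one, the conditional dependence of two variables is at most a constant times the error in their node-conditionals. The constant depends on neither the dimension nor $R$, and the linear rate is optimal. The inequality holds for all $R\ge3$ and fails for $R=2$. We then consider counts of order $n$, for which Winsorization is rare. For a prescribed Gaussian limit on a fixed graph, we find the exact exponential rate of the smallest error that any joint distribution can achieve. For two variables the rate is explicit. With equal means it is attained by a truncated Poisson graphical model, and under positive correlation it stops improving once $R$ passes an explicit threshold.

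## 1 Introduction

A convenient way to build a Markov random field is to prescribe the distribution of each variable given all the others. For count data the obvious prescription is the Poisson distribution, which leads to the auto-Poisson model of Besag [1] and its higher-order extensions [2]. These models are normalizable only when their conditional dependencies are negative, which excludes many spatial and genomic applications.

Kaiser and Cressie [3] proposed a repair in which each Poisson variable $Z$ is replaced by the *Winsorized* variable $\min(Z,R)$. Yang et al. [4, Theorem 1] proved that this repair fails: if $R>3$, no dependent joint distribution has Winsorized Poisson node-conditionals, however the intensities depend on the other variables. (Their statement omits the word "dependent", but their proof assumes an edge, and product distributions must be excepted.) They introduced truncated, quadratic and sub-linear Poisson graphical models as alternatives. Truncation was also used in [5], and further alternatives appear in [6, 7]; see [8] for a survey.

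Subsequent compatibility results for counts are, to our knowledge, also exact. Chen et al. [9] give parameter restrictions for mixed exponential families, and Lu and Sun [10] classify several specifications with linear conditional means. A separate line of work defines and computes measures of *near* compatibility for given finite tables of conditionals [11, 12, 13]. It does not give rates over a family of conditionals with unknown intensities.

Can a strongly dependent distribution then have node-conditionals that are *almost* Winsorized Poisson? The question matters because a fitted model is never exactly correct. Moreover, the obstruction in [4] lies at the count $R$, which may have tiny probability, so one might hope to remove it by raising $R$.

Our contributions are as follows. (1) We strengthen the theorem of [4] to an inequality between dependence and incompatibility that holds for every joint distribution, uniformly in the dimension and in $R$. (2) We show that its rate and its range of truncation levels are best possible. (3) For large counts, we determine the optimal exponential rate of incompatibility over all joint distributions and all intensity functions. (4) We evaluate this rate for two variables, and show that the truncated model attains it when the means are equal. (5) We show that with three variables, every pairwise model can fall short of it.

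Two ideas are taken from earlier work. One is that Poisson conditionals force a log-density that is affine in each variable, apart from the base measure [1, 2]. The other is that strict convexity of the Winsorized tail term conflicts with this affineness [4]. Our proofs require stable versions of both.

## 2 Winsorized Poisson Conditionals & Near Compatibility

Let $\pi_\lambda(k)=e^{-\lambda}\lambda^k/k!$, and let $W_{R,\lambda}$ be the distribution of $\min(Z,R)$ for $Z\sim\pi_\lambda$. Thus $W_{\infty,\lambda}=\pi_\lambda$. Let $V=\{1,\dots,p\}$, and let $X$ be a count-valued vector with distribution $P$ and $X_s\le R_s$ for $s\in V$.

A *specification* assigns to each node an arbitrary intensity function $\lambda_s(x_{V\setminus s})\in(0,\infty)$. Its error at node $s$ is

$$\varepsilon_s=\mathbb E_P\big\|P(\cdot\mid X_{V\setminus s})-W_{R_s,\lambda_s(X_{V\setminus s})}\big\|_{TV},\tag{1}$$

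where total variation is half the $\ell_1$ distance. We measure the strength of an edge by

$$D_{st}(P)=\inf_Q\mathrm{Hel}^2(P,Q),\qquad \mathrm{Hel}^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,$$

where $Q$ ranges over distributions under which $X_s$ and $X_t$ are independent given the other variables.

### 2.1 A Dimension-Free Inequality

For $0<\alpha\le1/2$, call node $s$ *$\alpha$-active* if all its specified conditionals put mass between $\alpha$ and $1-\alpha$ on the value $R_s$. When all levels are finite, every node is $\alpha$-active for some $\alpha$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose that distinct nodes $s,t$ are $\alpha$-active, with $2\le R_s<\infty$ and $3\le R_t<\infty$. Then every joint distribution $P$ satisfies*

$$D_{st}(P)\le\alpha^{-C}(\varepsilon_s+\varepsilon_t).\tag{2}$$

No positivity, sparsity or factorization of $P$ is assumed. Setting the errors to zero recovers the theorem of [4], and extends it to $R=3$ and to unequal levels.

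**Corollary 1.** *Suppose that all levels are finite and that the node-conditionals of $P$ are exactly Winsorized Poisson. Then $X_s$ and $X_t$ are independent given the rest whenever $R_s\ge2$ and $R_t\ge3$. If all levels are at least $3$, then $P$ is a product distribution.*

### 2.2 Sharpness

The next proposition shows that the range of levels, the linear rate and the polynomial dependence on $\alpha$ in (2) are all needed.

**Proposition 1.** *Let $p=2$, with finite levels.*

*(a) If $\min(R_1,R_2)=1$ or $R_1=R_2=2$, some dependent distribution has exactly Winsorized Poisson node-conditionals.*

*(b) For fixed $R_1,R_2\ge2$ there are $\alpha,c>0$, distributions $P_\tau$ and $\alpha$-active specifications such that $D_{12}(P_\tau)\ge c\tau^2$ and $\varepsilon_1+\varepsilon_2=O(\tau^2)$ as $\tau\downarrow0$.*

*(c) For $R_1=R_2=3$, the factor $\alpha^{-C}$ in (2) cannot be replaced by $o(\alpha^{-1/3})$.*

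## 3 The Exact Rate of Incompatibility for Large Counts

In applications, $R$ is often placed well above the typical counts. Then $\alpha$ is tiny and (2) gives little information. In this section we therefore drop all restrictions on the intensities, and study

$$\varepsilon(P)=\inf_{\lambda_1,\dots,\lambda_p}\ \sum_{s\in V}\varepsilon_s .$$

Fix $m\in(0,\infty)^p$ and a positive definite matrix $\Sigma$ with $(\Sigma^{-1})_{ss}=1/m_s$. The diagonal condition is the Poisson relation between conditional variance and mean. For $s\ne t$ put $J_{st}=-(\Sigma^{-1})_{st}$, and call $(s,t)$ an edge if $J_{st}\neq0$. We assume that no node is isolated.

Fix $r_s\in(m_s,\infty]$ and take $R_s=\lfloor nr_s\rfloor$, where $r_s=\infty$ means ordinary Poisson conditionals. A sequence of distributions $P_n$ with these levels is *admissible* if, under $P_n$,

$$(X-nm)/\sqrt n\ \Rightarrow\ N(0,\Sigma).$$

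How small can $\varepsilon(P_n)$ be along such a sequence?

### 3.1 A Barrier Formula

Let $\mathcal H$ be the set of polynomials

$$H(x)=\sum_{s<t}J_{st}(x_s-m_s)(x_t-m_t)+\sum_{S\subseteq V,\ |S|\ge3}c_S\prod_{s\in S}(x_s-m_s),$$

with arbitrary real coefficients $c_S$. On $[0,\infty)^p$ define

$$U_H(x)=\sum_s h_s(x_s)-H(x),\qquad h_s(x)=x\log(x/m_s)-x+m_s .$$

This function has a strict local minimum at $m$, with value $0$ and Hessian $\Sigma^{-1}$.

Let $\mathcal B=\{x\in\mathbb R^p:0\le x_s\le r_s\text{ for all }s\}$. Call $x\in\mathcal B$ an *exit* if $U_H(x)<0$ or if $x_s=r_s$ for some $s$. Put

$$\Gamma(H)=\inf_{\text{paths}}\ \max_{x\in\text{path}}U_H(x),\qquad \Gamma^*=\sup_{H\in\mathcal H}\Gamma(H),\tag{3}$$

where the infimum is over continuous paths in $\mathcal B$ from $m$ to an exit, and $\inf\emptyset=\infty$. Barriers of this form are known as communication heights in the theory of metastability [14].

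**Theorem 2.** *(a) Every admissible sequence satisfies*

$$\limsup_{n\to\infty}\ \frac1n\log\frac1{\varepsilon(P_n)}\le\Gamma^*.\tag{4}$$

*(b) If all $r_s$ are finite, then $0<\Gamma^*<\infty$, and some admissible sequence has $\varepsilon(P_n)=e^{-n\Gamma^*+o(n)}$.*

The proof shows that an error of $e^{-\gamma n}$ forces $P_n$ to follow an auto-Poisson formula along every path from $m$ on which $U_H<\gamma$. At a point where $U_H<0$, that formula gives a probability larger than one. This is the normalizability obstruction of [1]. At a face $x_s=r_s$, it meets the Winsorization obstruction of [4]. Part (b) shows that these are the only obstructions at the exponential scale.

### 3.2 Explicit Rates and the Truncated Model

For an ordered edge $(s,t)$, define

$$U_{st}(x)=h_s(x)-m_t\big\{e^{J_{st}(x-m_s)}-1-J_{st}(x-m_s)\big\},$$

$$\bar x_{st}=\min\big(r_s,\ \inf\{x>m_s:U_{st}(x)<0\}\big),\qquad \Gamma_{st}=\sup_{m_s\le x<\bar x_{st}}U_{st}(x).$$

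**Theorem 3.** *We have $\Gamma^*\le\min_{(s,t)}\Gamma_{st}$, where the minimum is over ordered edges. Equality holds when $p=2$.*

A single edge thus limits the accuracy of the whole model. If $J_{st}>0$, then $\Gamma_{st}$ stays bounded however large the levels are.

Recall that the truncated Poisson graphical model (TPGM) of [4] has mass proportional to $\exp\{\sum_s\theta_sk_s+\sum_{s<t}\theta_{st}k_sk_t\}/\prod_sk_s!$ on a finite cube.

**Corollary 2.** *Let $p=2$, $m=(1,1)$ and $r_1=r_2=r$, and let $\rho=J_{12}\ne0$ be the limiting correlation. For $\rho>0$ let $x_\rho>1$ solve $\log x=\rho(x-1)$, and for $\rho<0$ put $x_\rho=\infty$. Suppose that $r'=\min(r,x_\rho)$ is finite. Then*

$$\Gamma^*=r'\log r'-(1-\rho)(r'-1)+1-e^{\rho(r'-1)}.$$

*This rate is attained by the TPGM on $\{0,\dots,\lfloor nr'\rfloor\}^2$ with $\theta_1=\theta_2=\log n-\rho_n$ and $\theta_{12}=\rho_n/n$, where $\rho_n=(1-n^{-1/2})\rho$.*

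For $\rho>0$ and every $r\ge x_\rho$, including $r=\infty$, the rate equals $(x_\rho+1)\log x_\rho-2(x_\rho-1)$. For example, at correlation $1/2$ the best rate is about $0.64$, and raising $R$ beyond about $3.51n$ does not improve it. The case $r=\infty$ is a sharp quantitative form of Besag's restriction to negative dependencies.

The supremum over higher-order terms in (3) cannot be omitted in general.

**Proposition 2.** *Let $p=3$, $m_s=1$, $J_{st}=0.45$ and $r_s=2$ for all $s\ne t$. There is $\Gamma_0<\Gamma^*$ such that the left side of (4) is at most $\Gamma_0$ for every admissible sequence of pairwise graphical models, whatever their potentials.*

# Appendix

## A Discussion

Our results separate two uses of Winsorization. When it acts with non-negligible probability, even approximate compatibility rules out strong edges. When the level lies a constant factor above large counts, compatibility can hold up to an exponentially small error, whose best exponent is (3).

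Several questions remain. We have not optimized the constant $C$ in Theorem 1. Theorem 2 keeps $p$ fixed, and for $p\ge3$ its rate is given by a variational formula. With infinite levels, we have proved that the rate is attained only in the setting of Corollary 2.

## B Proofs

### B.1 Proof of Theorem 1 and Corollary 1

Write $a\lesssim b$ if $a\le\alpha^{-C}b$ for a universal $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Since $\alpha\le1/2$, this notation absorbs numerical factors.

For $R\ge2$, parametrize the intensity as $\lambda=Re^{u/\sqrt R}$ and write $F_u=W_{R,\lambda}$. Put

$$z(k)=\frac{k-R}{\sqrt R},\qquad \kappa(u)=\lambda-R-u\sqrt R,\qquad \psi(u)=\log\sum_{k\ge R}\pi_R(k)e^{uz(k)}.$$

Then

$$\pi_\lambda(k)=\pi_R(k)e^{uz(k)-\kappa(u)},\qquad F_u(R)=e^{\psi(u)-\kappa(u)}.\tag{5}$$

Let $I_R$ be the interval of those $u$ for which $\alpha\le F_u(R)\le1-\alpha$.

**Lemma 1.** *For $u,u'\in I_R$:*

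*(i) $\pi_\lambda(k)\asymp R^{-1/2}$ for all integers $k\ge0$ with $|z(k)|\le3$;*

*(ii) $0\le\psi'(u)\lesssim1$ and $\psi''(u)\gtrsim1$;*

*(iii) $\mathrm{Hel}^2(F_u,F_{u'})\lesssim(u-u')^2$.*

*Proof.* Sum the first identity in (5) over $k\ge R$ if $u\le0$, and over $k<R$ if $u>0$. This gives $\alpha\le e^{-\kappa(u)}$. The inequality $e^\tau-1-\tau\ge\min(\tau^2,|\tau|)/e$ gives $\kappa(u)\ge\min(u^2,|u|)/e$. Hence $|u|\le e\log(1/\alpha)$, so that $e^{|u|}\lesssim1$. By Stirling's formula, $\sqrt R\,\pi_R(k)$ lies between universal positive constants in the range of (i). So (5) proves (i).

The derivatives $\psi'$ and $\psi''$ are the mean and variance of $z(Z)$ given $Z\ge R$, where $Z\sim\pi_\lambda$. The mean is at most $\alpha^{-1}(|\lambda-R|+\sqrt\lambda)/\sqrt R\lesssim1$. By (i), each of the events $0\le z(Z)\le1$ and $2\le z(Z)\le3$ has probability $\gtrsim1$. This bounds the variance below and proves (ii).

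Winsorization does not increase Hellinger distance, and

$$\mathrm{Hel}^2(\pi_\lambda,\pi_{\lambda'})=2\big(1-e^{-(\sqrt\lambda-\sqrt{\lambda'})^2/2}\big)\le(\sqrt\lambda-\sqrt{\lambda'})^2 .$$

Since $d\sqrt\lambda/du=\frac12e^{u/(2\sqrt R)}\lesssim1$ on $I_R$, (iii) follows. ∎

*Reduction to two variables.* Condition on $X_{V\setminus\{s,t\}}$. The errors of the resulting bivariate distributions average to $\varepsilon_s$ and $\varepsilon_t$. If each is replaced by a product distribution, while the marginal of $X_{V\setminus\{s,t\}}$ is kept, the squared Hellinger distances also average. It therefore suffices to treat $p=2$.

Let the levels be $R\ge2$ and $S\ge3$, let the marginals of $P$ be $\mu$ and $\nu$, and put $\varepsilon=\varepsilon_1+\varepsilon_2\le2$. Write the specified conditionals as $F_{u(y)}(x)$ and $G_{v(x)}(y)$, where $G$ is defined like $F$ with $S$ in place of $R$. Put

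$$\tilde\mu=\sum_y\nu(y)F_{u(y)},\qquad \tilde\nu=\sum_x\mu(x)G_{v(x)},$$

$$A(x,y)=\tilde\nu(y)F_{u(y)}(x),\qquad B(x,y)=\tilde\mu(x)G_{v(x)}(y).$$

We have $\|\mu-\tilde\mu\|_1\le2\varepsilon_1$ and $\|\nu-\tilde\nu\|_1\le2\varepsilon_2$. Therefore

$$\|A-P\|_1\le2\varepsilon,\qquad\|B-P\|_1\le2\varepsilon.\tag{6}$$

*Step 1: $u$ and $\psi\circ u$ are nearly affine on a window.* Let $\ell=\lceil\sqrt S/3\rceil$ and $\ell'=\lceil\sqrt R/3\rceil$. Since $S\ge3$ and $R\ge2$, we have $3\ell\le\min(S,3\sqrt S)$ and $2\ell'\le\min(R,3\sqrt R)$. Put

$$\mathcal X=\{R-2\ell',\dots,R-1\},\qquad\mathcal Y=\{S-3\ell,\dots,S-1\},$$

and write $\langle\cdot\rangle$ for the uniform average over $y\in\mathcal Y$.

Lemma 1(i) passes to mixtures, so $\tilde\mu\asymp R^{-1/2}$ on $\mathcal X$ and $\tilde\nu\asymp S^{-1/2}$ on $\mathcal Y$. Also $\tilde\mu(R)\ge\alpha$. Thus $A,B\gtrsim(RS)^{-1/2}$ on $\mathcal X\times\mathcal Y$, and $A,B\gtrsim S^{-1/2}$ on $\{R\}\times\mathcal Y$.

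Let $\omega=\log(A/B)$. From (6) and $|\log(a/b)|\le|a-b|/\min(a,b)$, we obtain

$$\frac1{\ell'}\sum_{x\in\mathcal X}\langle|\omega(x,\cdot)|\rangle\lesssim\varepsilon,\qquad\langle|\omega(R,\cdot)|\rangle\lesssim\varepsilon.$$

We can therefore choose $x_0$ and $x_1=x_0+\ell'$ in $\mathcal X$ with $\langle|\omega(x_i,\cdot)|\rangle\lesssim\varepsilon$ for $i=0,1$.

By (5), the function $y\mapsto\log\{B(x,y)/B(x_0,y)\}$ is affine on $\mathcal Y$ for every $x$, while

$$\log\frac{A(x_1,y)}{A(x_0,y)}=\frac{\ell'}{\sqrt R}\,u(y)+\text{const},\qquad\log\frac{A(R,y)}{A(x_0,y)}=\psi(u(y))-z(x_0)u(y)+\text{const}.$$

Here $\ell'/\sqrt R\ge1/3$ and $|z(x_0)|\le3$. Hence there are affine functions $g,\tilde g$ with

$$\langle|u-g|\rangle\lesssim\varepsilon,\qquad\langle|\psi\circ u-\tilde g|\rangle\lesssim\varepsilon.\tag{7}$$

*Step 2: $u$ is nearly constant on the window.* For $y$ in the first third of $\mathcal Y$, put $u_j=u(y+j\ell)$ for $j=0,1,2$. Lemma 1(ii) gives

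$$\begin{aligned}(u_2-u_0)^2&\lesssim\psi(u_0)+\psi(u_2)-2\psi\big(\tfrac{u_0+u_2}2\big)\\&\lesssim|\psi(u_0)-2\psi(u_1)+\psi(u_2)|+|u_0-2u_1+u_2|.\end{aligned}$$

Second differences annihilate $g$ and $\tilde g$. By (7), the average of $(u_2-u_0)^2$ over such $y$ is therefore $\lesssim\varepsilon$.

Using (7) again, the constant $|g(y+2\ell)-g(y)|$ is $\lesssim\sqrt\varepsilon$. So the oscillation of $g$ on $\mathcal Y$ is $\lesssim\sqrt\varepsilon$. As $|u|\lesssim1$, this and (7) imply $|g|\lesssim1$ on $\mathcal Y$, and hence $\langle(u-g)^2\rangle\lesssim\varepsilon$. With $u^*=\langle u\rangle\in I_R$, we conclude that

$$\langle(u-u^*)^2\rangle\lesssim\varepsilon.\tag{8}$$

*Step 3: $v$ is nearly constant under $\tilde\mu$.* Combine (8), Lemma 1(iii), the bound $\tilde\nu\lesssim S^{-1/2}$ on $\mathcal Y$, and $\mathrm{Hel}^2(A,B)\le\|A-B\|_1\le4\varepsilon$. The triangle inequality gives

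$$\sum_{x=0}^R\sum_{y\in\mathcal Y}\Big(\sqrt{B(x,y)}-\sqrt{F_{u^*}(x)\tilde\nu(y)}\Big)^2\lesssim\varepsilon.$$

Let $\phi_v=(\sqrt{G_v(y)})_{y\in\mathcal Y}$, and let $d(v)$ be its Euclidean distance from the line spanned by $(\sqrt{\tilde\nu(y)})_{y\in\mathcal Y}$. The last display implies

$$\sum_x\tilde\mu(x)\,d(v(x))^2\lesssim\varepsilon.\tag{9}$$

Let $v,v'\in I_S$. The vectors $\phi_v,\phi_{v'}$ have norm at most one, and their projections on that line are parallel. Hence $\|\phi_v\wedge\phi_{v'}\|\le d(v)+d(v')$, where

$$\|\phi_v\wedge\phi_{v'}\|^2=\sum_{y<y'}\big(\phi_v(y)\phi_{v'}(y')-\phi_v(y')\phi_{v'}(y)\big)^2.$$

In each term both products are $\gtrsim S^{-1/2}$, and their log-ratio is $(v-v')(y-y')/(2\sqrt S)$. At least $\ell^2$ terms have $y'-y\ge\ell$, so the sum is $\gtrsim(v-v')^2$. Thus $|v-v'|\lesssim d(v)+d(v')$.

Let $v^*$ minimize $d$ among the values $v(x)$. Then (9) gives $\sum_x\tilde\mu(x)(v(x)-v^*)^2\lesssim\varepsilon$. By Lemma 1(iii), $\mathrm{Hel}^2(B,\tilde\mu\otimes G_{v^*})\lesssim\varepsilon$. Together with (6), this proves Theorem 1.

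The first claim of Corollary 1 is the case $\varepsilon_s=\varepsilon_t=0$, since conditional independence is a closed condition. For the second, note that $P$ is positive at every point of any coordinate line that has positive mass. Hence $P>0$ everywhere. All conditional odds ratios equal one, so $\log P$ is a sum of univariate functions. ∎

### B.2 Proof of Proposition 1

(a) If $R_1=1$, let $X_1$ be a fair coin, and give $X_2$ different intensities for the two values of $X_1$. The conditionals of $X_1$ are nondegenerate Bernoulli distributions, and each of these is some $W_{1,\lambda}$. The case $R_2=1$ is symmetric.

For $R_1=R_2=2$, put $g(\lambda)=e^\lambda-1-\lambda$, so that $W_{2,\lambda}\propto(1,\lambda,g(\lambda))$. Take distinct $a,b>0$, put $c=a\,g(b)/g(a)$, and let

$$P\propto\begin{pmatrix}1&a&g(a)\\a&ab&a\,g(b)\\g(a)&a\,g(b)&g(a)g(c)\end{pmatrix}.$$

The rows are proportional to $W_{2,a}$, $W_{2,b}$ and $W_{2,c}$, and the matrix is symmetric. Its rank exceeds one because $a\ne b$.

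(b) In the notation of B.1, let $T=\partial_u\log F_u|_{u=0}$ and $T'=\partial_v\log G_v|_{v=0}$. These scores have mean zero. For small $\tau$ put

$$P_\tau(x,y)=F_0(x)G_0(y)\{1+\tau T(x)T'(y)\}.$$

Its conditionals are $F_{\tau T'(y)}+O(\tau^2)$ and $G_{\tau T(x)}+O(\tau^2)$. This specification is $\alpha$-active for a fixed $\alpha$. The minor of $P_\tau$ on $\{0,1\}^2$ is a nonzero constant times $\tau$, and it vanishes for every product distribution $Q$. Hence $2\,\mathrm{Hel}(P_\tau,Q)\ge\|P_\tau-Q\|_1\ge c'\tau$ for some $c'>0$.

(c) Let $P$ be uniform on $\{(0,0),(3,3)\}$, so that $D_{12}(P)$ is a positive constant. Choose the intensity with $W_{3,\lambda}(3)=\alpha$ when the other variable is $0$, and the one with $W_{3,\lambda}(3)=1-\alpha$ otherwise. The first intensity is $O(\alpha^{1/3})$, so $\varepsilon_1+\varepsilon_2=O(\alpha^{1/3})$. ∎

### B.3 Proof of Theorem 2(a)

A polynomial is *multi-affine* if it is affine in each variable separately. A *cube* is a set $k+\{0,1\}^p$ of count vectors whose coordinates are all strictly below the levels $R_s$. A *chain* is a sequence of cubes, each obtained from the previous one by a unit coordinate translation. We write $k!=\prod_sk_s!$.

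Suppose that $\varepsilon_s\le\delta$ for all $s$. By (1), on every lattice line in direction $s$ there are $a\in[0,1]$ and $\lambda>0$ such that

$$|P(k)-aW_{R_s,\lambda}(k_s)|\le\delta\quad\text{at each point }k\text{ of the line}.\tag{10}$$

Here $a$ is the mass of the line. The next lemma shows that these errors accumulate only polynomially along a chain.

**Lemma 2.** *Assume (10). Let $Q_0,\dots,Q_L$ be a chain with $P>0$ on $Q_0$. Let $w(k)=e^{q(k)}/k!$, where $q$ is the multi-affine polynomial for which $w=P$ on $Q_0$. Suppose that $\max(P,w)\ge b>0$ at all points of the chain, and that $\xi=\delta/b$ satisfies $100(2L+1)^{p+1}\xi\le1$. Then at all points of the chain,*

$$|\log(P/w)|\le16(2L+1)^{p+1}\xi.$$

*Proof.* Put $f=\log(k!P)$, and let $q_i$ be its multi-affine interpolant on $Q_i$. We prove by induction that $P\ge b/2$ on $Q_i$, and that $|q_i-q|\le16i(2L+1)^p\xi$ on the whole chain. The latter bound is at most $0.16$. Both claims hold for $i=0$.

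Let $Q_{i+1}=Q_i+\mathbf e$, and let $k$ lie in the common face of the two cubes. Let $\tilde P$ be the approximation (10) on the line through $k$ in direction $\mathbf e$, and put $\tilde f=\log(k!\tilde P)$. Wherever $P\ge b/2$ we have $|f-\tilde f|\le4\xi$. In particular this holds at $k-\mathbf e$ and $k$.

Both $\tilde f$ and $q_i$ are affine on $\{k-\mathbf e,k,k+\mathbf e\}$, so $|\tilde f-q_i|\le12\xi$ at $k+\mathbf e$. At that point $\tilde P\ge e^{-0.28}w\ge\frac34w$. Since $\max(P,w)\ge b$ and $\delta\le b/100$, it follows that $P(k+\mathbf e)\ge b/2$. Consequently $|f-q_i|\le16\xi$ there, and so $|q_{i+1}-q_i|\le16\xi$ on $Q_{i+1}$.

By Lagrange interpolation in each coordinate, a multi-affine polynomial bounded by one on a cube is bounded by $(2L+1)^p$ within sup-distance $L$ of that cube. This completes the induction. ∎

We will also use the identity

$$\pi_\lambda(j)=\pi_j(j)\exp\{-j\log(j/\lambda)+j-\lambda\},\tag{11}$$

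where $\pi_0(0)=1$, $\pi_j(j)\le1$, and $\pi_j(j)\sim(2\pi j)^{-1/2}$ as $j\to\infty$.

Suppose that (4) fails. Then there is $\gamma>\Gamma^*$ such that (10) holds for $P=P_n$ with $\delta=e^{-\gamma n}$ along a subsequence. Below, $n$ is large, and $c$ denotes positive constants independent of $n$.

*Step 1: an auto-Poisson formula near $nm$.* Fix a closed box centered at $m$ in the interior of $\mathcal B$. Suppose that $k/n$ lies in this box and that $P(k)\ge e^{-\gamma n/2}$. On the line through $k$ in direction $s$, (10) gives $\pi_\lambda(k_s)\ge\delta$. By (11), $\lambda/k_s$ then lies between two positive constants. Applying (10) to the neighbors of $k$ gives $P(k\pm\mathbf e_s)\ge cP(k)$.

Admissibility provides a point $k^0=nm+O(\sqrt n)$ with $P(k^0)\ge cn^{-p/2}$. Iterate the last inequality along monotone lattice paths from $k^0$. For a sufficiently small fixed box $N$ centered at $m$, this gives

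$$e^{-\gamma n/2}\le P(k)\le1\qquad\text{whenever }k/n\in N.\tag{12}$$

Take $Q_0=k^0+\{0,1\}^p$, and write the function $w$ of Lemma 2 as

$$w(k)=e^{nH_n(k/n)}\prod_s\pi_{nm_s}(k_s),\tag{13}$$

with $H_n$ multi-affine. Every lattice point of $nN$ is reached from $Q_0$ by a chain of length $O(n)$ inside $nN$. By Lemma 2, $\log(P/w)\to0$ uniformly there.

By (11) and (12), $H_n$ is then uniformly bounded at the points $k/n\in N$. Interpolating at the corners of this grid shows that its coefficients are bounded. Passing to a subsequence, we may assume that $H_n\to H$ coefficientwise.

*Step 2: $H\in\mathcal H$.* For $k=nm+\sqrt n\,z$ with $z$ bounded, Taylor expansion gives, uniformly,

$$n^{p/2}P(k)=\exp\big\{a_n+\beta_n^Tz-\tfrac12z^T\nabla^2U_H(m)z+o(1)\big\},$$

where $a_n=nH_n(m)+\text{const}$ and $\beta_n=\sqrt n\,\nabla H_n(m)$.

The probability of the ball $\|z\|\le1$ has a positive limit. If $\beta_n\ne0$, the unit ball centered at $3\beta_n/\|\beta_n\|$ has probability at least $ce^{\|\beta_n\|}$ times as large. Hence $\beta_n$ is bounded, and then so is $a_n$. It follows that $H(m)=0$ and $\nabla H(m)=0$.

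Along a further subsequence the displayed expression converges locally uniformly, and its limit must be the density of $N(0,\Sigma)$. Thus $\nabla^2U_H(m)=\Sigma^{-1}$, and $H\in\mathcal H$.

*Step 3: continuation to an exit.* Since $\Gamma(H)<\gamma$, there are $\gamma'<\gamma$ and a path from $m$ to an exit on which $U_H<\gamma'$. Contract the path slightly towards $m$, approximate it by a polygon, and append a short segment. In this way we keep $U_H<\gamma'$, and arrange that the path is interior to $\mathcal B$ except possibly at its endpoint $\bar x$, which is of one of two types:

1. $\bar x$ is interior and $U_H(\bar x)<0$.
2. $\bar x$ is in the relative interior of a face $x_s=r_s$, and $\partial_s\partial_tH(\bar x)\ne0$ for some $t\ne s$.

For the second type, take a neighbor $t$ of $s$. The polynomial $\partial_s\partial_tH$ does not involve $x_s$ and equals $J_{st}\ne0$ at $m$. It is therefore nonzero on a dense subset of the face.

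By (11) and (13), $\log w(k)=-nU_H(k/n)+o(n)$ uniformly for bounded $k/n$. Consider any lattice point $k=n\bar x+O(1)$ strictly below the levels. It is reached from $Q_0$ by a chain of length $O(n)$ that stays within $O(\sqrt n)$ of the path scaled by $n$. On this chain $w\ge e^{-\gamma'n}$. Lemma 2 gives

$$P(k)=w(k)\big(1+O(e^{-cn})\big)\ge\tfrac12e^{-\gamma'n}.\tag{14}$$

For an endpoint of the first type, (14) gives $P(k)>1$, which is impossible.

*Step 4: the obstruction at a face.* For an endpoint of the second type, put $R=R_s$. Write $P(i,j)$ for the mass at the point with $k_s=i$, $k_t=\lfloor n\bar x_t\rfloor+j$, and all other coordinates equal to those of $\lfloor n\bar x\rfloor$. We use $i\in\{R-2,R-1,R\}$ and $j\in\{0,1,2\}$. The symbol $\approx$ will mean equality up to an additive error $O(e^{-cn})$.

Let $\eta_j$ be the log-intensity in (10) on the $j$th line in direction $s$. By (10), (13) and (14),

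$$\eta_j\approx\log\frac{(R-1)P(R-1,j)}{P(R-2,j)}\approx\eta_j^*:=\log(nm_s)+\partial_sH_n(k/n).$$

The numbers $\eta_0^*,\eta_1^*,\eta_2^*$ form an arithmetic progression with step $(\partial_s\partial_tH(\bar x)+o(1))/n$. Also, the ratios $e^{\eta_j^*}/R$ lie between positive constants.

For $\lambda=e^\eta$, put $\Phi(\eta)=\log\{W_{R,\lambda}(R)/W_{R,\lambda}(R-1)\}$. Since $e^{\Phi(\eta)}\ge\lambda/R$, (10) and (14) give $P(R,j)\ge ce^{-\gamma'n}$ and

$$\log P(R,j)-\log P(R-1,j)\approx\Phi(\eta_j).$$

Now apply (10) in direction $t$, on the two lines $i=R$ and $i=R-1$. It shows that the left side is $\approx$ an affine function of $j$. Hence

$$\Phi(\eta_0)-2\Phi(\eta_1)+\Phi(\eta_2)\approx0.\tag{15}$$

For $Z\sim\pi_\lambda$ we have $\mathbb E[Z\mid Z\ge R]=\lambda+R\,\pi_\lambda(R)/\Pr(Z\ge R)\le\lambda+R$. So

$$\Phi'(\eta)=\mathbb E[Z\mid Z\ge R]-R+1\in[1,\lambda+1].$$

This is $O(n)$ in the relevant range, so (15) also holds with $\eta_j^*$ in place of $\eta_j$.

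On the other hand, $\Phi''(\eta)=\mathrm{Var}(Z\mid Z\ge R)$. This conditional distribution has a mode at $j^*=\max(R,\lfloor\lambda\rfloor)$, and the ratio of its masses at $j^*+1$ and $j^*$ is $\lambda/(j^*+1)\ge c$. All its atoms are thus bounded away from one. As it is integer-valued, its variance is at least $c$. Therefore

$$\Phi(\eta_0^*)-2\Phi(\eta_1^*)+\Phi(\eta_2^*)\ge c/n^2,$$

a contradiction. ∎

### B.4 Proof of Theorem 2(b)

**Lemma 3.** *Let $H\in\mathcal H$ and $\gamma>0$. Let $\Omega\subseteq\mathcal B$ be a bounded set containing a neighborhood of $m$. Suppose that $U_H\ge0$ on $\Omega$, and that $U_H(x)\ge\gamma$ whenever $x\in[0,\infty)^p\setminus\Omega$ differs from a point of $\Omega$ in only one coordinate. Put $\tau_n=n^{-1/2}$ and*

$$w_n(k)=e^{n(1-\tau_n)H(k/n)}\prod_s\pi_{nm_s}(k_s),\qquad P_n(k)=\frac{w_n(k)\,\mathbb I(k/n\in\Omega)}{Z_n},$$

*where $Z_n$ is the normalizing constant. Then $(P_n)$ is admissible and $\varepsilon(P_n)\le e^{-n\gamma+o(n)}$.*

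*Proof.* By (11), $w_n(k)=e^{-nU_n(k/n)}\prod_s\pi_{k_s}(k_s)$, where

$$U_n(x)=(1-\tau_n)U_H(x)+\tau_n\sum_sh_s(x_s).$$

On a small fixed ball about $m$ we have $U_n\ge c\|x-m\|^2$. On the rest of $\Omega$ we have $nU_n\ge c\sqrt n$, so that part has total weight $o(1)$. For $k=nm+\sqrt n\,z$ with $z$ bounded, $n^{p/2}w_n(k)$ converges uniformly to a constant multiple of $e^{-z^T\Sigma^{-1}z/2}$. Dominated convergence now shows that $Z_n$ has a positive limit and that $(P_n)$ is admissible.

On each infinite lattice line in direction $s$, the weight $w_n$ is proportional to a Poisson distribution. The node-conditional of $P_n$ is this distribution conditioned on $n\Omega$. Their total variation distance is the fraction of the weight of the line that lies outside $n\Omega$. Winsorizing at $R_s$ leaves the node-conditional unchanged and cannot increase the distance. With these intensities, $\varepsilon_s$ is therefore at most $Z_n^{-1}$ times the weight outside $n\Omega$ on the lines in direction $s$ that meet $n\Omega$.

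There are $O(n^{p-1})$ such lines. On them $U_H\ge\gamma$ outside $\Omega$. Moreover, $U_H\ge\gamma+x_s$ once $x_s$ exceeds a constant, because the other coordinates are bounded and $h_s$ is superlinear. Since $U_n\ge(1-\tau_n)U_H$, the weight in question is $O(n^pe^{-n(1-\tau_n)\gamma})$. ∎

Let all $r_s$ be finite. Each $\Gamma(H)$ is positive because $m$ is a strict interior local minimum of $U_H$. Finiteness of $\Gamma^*$ follows from Theorem 3, whose proof does not use Theorem 2.

Given $0<\gamma<\Gamma^*$, choose $H$ with $\Gamma(H)>\gamma$. Let $\Omega$ be the path component of $m$ in $\{x\in\mathcal B:U_H(x)<\gamma\}$. It contains no exit, so $U_H\ge0$ on it.

Suppose that $x\in[0,\infty)^p$ differs from $y\in\Omega$ in one coordinate and that $U_H(x)<\gamma$. Since $U_H$ is convex in each coordinate, $U_H<\gamma$ on the segment from $y$ to $x$. This segment cannot reach a face $x_s=r_s$, for then $\Omega$ would contain an exit. Hence $x\in\Omega$, and Lemma 3 applies.

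Finally, let $\gamma\uparrow\Gamma^*$. Weak convergence is metrizable, so a sufficiently slow diagonal sequence is admissible and has $\varepsilon(P_n)\le e^{-n\Gamma^*+o(n)}$. Part (a) gives equality. ∎

### B.5 Proof of Theorem 3

Fix an ordered edge $(s,t)$, and hold all other coordinates at their values in $m$. The terms of $H$ of order three or more vanish on this plane. Minimizing over $x_t\ge0$ gives, for every $H\in\mathcal H$,

$$U_H(x)\ge U_{st}(x_s),\quad\text{with equality when }x_t=m_te^{J_{st}(x_s-m_s)}.\tag{16}$$

If $\bar x_{st}<\infty$, follow this curve from $m$ with $x_s$ increasing. Stop on reaching an upper face, or else at a point arbitrarily close to $x_s=\bar x_{st}$ where $U_{st}<0$. This shows that $\Gamma(H)\le\Gamma_{st}$. If $\bar x_{st}=\infty$, then $J_{st}<0$ and $U_{st}(x)\to\infty$, so $\Gamma_{st}=\infty$ and there is nothing to prove.

Now let $p=2$, so that $\mathcal H$ has one element and (16) holds everywhere. We have $h_s(x)\ge(x-m_s)^2/(2m_s)$ on $[0,m_s]$. Hence

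$$U_H(x)\ge\tfrac12(x-m)^T\Sigma^{-1}(x-m)\ge0\quad\text{on }[0,m_1]\times[0,m_2].\tag{17}$$

A point with $U_H<0$ thus has some coordinate $x_s>m_s$, and $U_{st}(x_s)<0$ by (16). Consequently every exit has $x_s\ge\bar x_{st}$ for one of the two ordered edges. Along a path to that exit, $x_s$ takes every value in $[m_s,\bar x_{st}]$. By (16), the maximum of $U_H$ on the path is at least $\Gamma_{st}$. ∎

### B.6 Proof of Corollary 2

Here $U_{12}=U_{21}=U$, where

$$U(x)=x\log x-(1-\rho)(x-1)+1-e^{\rho(x-1)},\qquad U'(x)=\log x-\rho\big(e^{\rho(x-1)}-1\big).$$

If $\rho>0$, then $U'$ is strictly concave and vanishes at $1$ and $x_\rho$. So $U$ increases on $[1,x_\rho]$ and decreases afterwards. If $\rho<0$, then $U'(x)\ge\log x-(1-e^{-(x-1)})\ge0$ for $x\ge1$. In both cases Theorem 3 gives $\Gamma^*=U(r')$.

We apply Lemma 3 with $\Omega=[0,r']^2$ and $\gamma=U(r')$; the resulting $P_n$ is the stated TPGM. By (16) and (17), $U_H\ge0$ on $\Omega$. By symmetry, it remains to bound $U_H(x,y)$ for $x>r'\ge y$.

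If $\rho<0$, then $U_H(x,y)\ge U(x)\ge U(r')$. If $\rho>0$, the convex function $U_H(\cdot,y)$ has its minimum at $e^{\rho(y-1)}\le e^{\rho(r'-1)}\le r'$. Hence $U_H(x,y)\ge U_H(r',y)\ge U(r')$. Lemma 3 and Theorem 2(a) complete the proof. ∎

### B.7 Proof of Proposition 2

Let $H_0\in\mathcal H$ have no cubic term, and put $\Gamma_0=\Gamma(H_0)$. For a pairwise model, the multi-affine interpolant of $\log(k!P)$ on $Q_0$ has degree at most two. So the limit $H$ in B.3 is $H_0$. That proof uses only $\gamma>\Gamma(H)$, and therefore gives (4) with $\Gamma_0$ in place of $\Gamma^*$. It remains to show that $\Gamma_0<\Gamma^*$.

Put $\varphi(x)=x\log x-x+1-0.45(x-1)^2$, and let $x_*\in(1,2)$ solve $\log x=0.9(x-1)$. The function $\varphi$ decreases on $[0,1]$, increases on $[1,x_*]$, and decreases afterwards. Since $U_{H_0}(x,x,x)=3\varphi(x)$, the diagonal path gives $\Gamma_0\le3\varphi(x_*)$.

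Let $K=[0,x_*]^3$. The inequality $\sum_{s<t}a_sa_t\le\sum_sa_s^2$ for three numbers, together with $\varphi''(1)>0$, gives

$$U_{H_0}(x)\ge\sum_s\varphi(x_s)\ge c\|x-m\|^2\quad\text{on }K.$$

On each face $x_s=x_*$ of $K$, the function $U_{H_0}$ is strictly convex, because $1/x_*>0.45$. Its gradient vanishes at $(x_*,x_*,x_*)$. This corner is therefore the unique minimizer on each of the three faces, with value $3\varphi(x_*)$.

Now take $H=H_0-\zeta\prod_s(x_s-1)$ with $\zeta>0$ small. Then $U_H\ge0$ on $K$. On the three faces $U_H>3\varphi(x_*)$: the term added to $U_{H_0}$ is positive near the corner, and elsewhere $U_{H_0}$ exceeds $3\varphi(x_*)$ by a fixed margin. Since $K$ contains no exit, every path to an exit crosses one of these compact faces. Hence $\Gamma^*\ge\Gamma(H)>3\varphi(x_*)\ge\Gamma_0$. ∎
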